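# The Sharp Range of Proximal Stationarity for Ramp Loss SVM

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal stationarity (P-stationarity) is an optimality condition for the support vector machine with ramp loss ($L_r$-SVM), and it becomes stronger as its parameter $\gamma$ grows. Wang, Shao and Xiu stated that global minimizers satisfy it on an explicit range of $\gamma$ whenever the data matrix has full column rank. We show that it can fail for every $\gamma$, and we find the correct range for noisy high-dimensional data. Take arbitrary labelled points in the unit ball and add independent, well-conditioned Gaussian noise of total variance $\tau$. With high probability, every global minimizer is P-stationary for all $\gamma$ up to $\tau$ minus an explicit error. For isotropic noise with $\tau=1$, $m=n^p$ samples in dimension $n$ ($p>1$) and penalty $C=n^\theta/m$, the worst-case threshold is exactly $1$ if $0<\theta<1$ and $0$ if $1<\theta<p$. The key step shows that far fewer than $n$ training vectors lie on the support hyperplanes.

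**Keywords** Ramp loss SVM · P-stationary point · global minimizer · support vectors · sharp threshold

## 1 Introduction

A support vector machine (SVM) [5] fits a hyperplane $\langle w,x\rangle+b=0$ to data $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in\mathbb N_m:=\{1,\dots,m\}$. Its hinge loss is unbounded, so a few outliers can dominate the fit. The ramp loss $\ell_r(t)=\min\{1,\max\{t,0\}\}$ caps their cost [15, 21] and leads to the $L_r$-SVM

$$\min_{w,b}\ f_r(w;b):=\tfrac12\|w\|^2+CL_r(\mathbf 1-Aw-by).\tag{1}$$

Here $C>0$, the rows of $A$ are the vectors $y_ix_i^\top$, and $L_r(u)=\sum_i\ell_r(u_i)$. This non-convex problem has been treated by difference-of-convex methods [4] and by integer programming [3].

One line of work studies its optimality conditions. Wang, Shao and Xiu [19] introduced P-stationarity with parameter $\gamma$ as a sufficient condition for local optimality. Put

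$$B=[A\ \ y],\qquad H=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}B^\dagger,\qquad \lambda_H=\lambda_{\max}(H^\top H).$$

Their Theorem 1 states that, if $B$ has full column rank, every global minimizer is P-stationary with $0<\gamma<1/\lambda_H$. The same range appears for the 0/1 loss in [20]. Later papers removed the rank assumption for the 0/1 loss [10, 22], and for a two-parameter variant of the ramp loss when no residual sits at the concave kink [9]. Their admissible $\gamma$ depends on the minimizer itself, so they give no range in advance.

Another line concerns high-dimensional random data. For convex losses, fitted residuals are described by a proximal operator whose parameter is a trace [6]. The non-convex extensions [13, 18] work where this operator is single-valued and continuous, whereas that of the ramp loss jumps for every $\gamma$. For related perceptron models, replica calculations predict a corresponding gap in the margins [12].

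We therefore ask for which $\gamma$, fixed before solving (1), P-stationarity is necessary for global optimality. Our results are the following.

(i) We give a deterministic criterion without any rank assumption. It enlarges the range of [19] when $B$ is invertible. For general $B$ of full column rank, five data points disprove [19, Theorem 1].

(ii) For arbitrary data in the unit ball, perturbed by Gaussian noise of scale $\sigma$ and total variance $\tau$, we prove that with probability at least $1-1/m$ every global minimizer is P-stationary for all
$$0<\gamma\le\tau-K\sigma(1+\sqrt{Cm})\log^4m.$$

(iii) For isotropic noise with $\tau=1$, we prove that the leading term is optimal, and so is the exponent of $n$ in the resulting restriction on $Cm$.

Section 2 describes the fixed points of the proximal operator, and Section 3 proves (i). Section 4 counts the training vectors near the support hyperplanes. Section 5 uses this count to prove (ii) and then proves (iii). Section 6 concludes.

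## 2 Proximal operator for ramp loss

This section turns the proximal inclusion into a scalar inequality. Write $t_+=\max\{t,0\}$ and
$$\psi(s):=\ell_r(1-s)=(1-s)_+-(-s)_+.$$

**Definition 1** (Proximal operator [19]) For $\gamma,C>0$ and $a\in\mathbb R$, let
$$\operatorname{prox}_{\gamma C\ell_r}(a)=\arg\min_{v\in\mathbb R}\ C\ell_r(v)+\frac{(v-a)^2}{2\gamma}.$$
The operator $\operatorname{prox}_{\gamma CL_r}$ acts coordinatewise.

**Proposition 1** (Fixed points) Let $s=1-u$. Then $u\in\operatorname{prox}_{\gamma C\ell_r}(u+\gamma\alpha)$ if and only if

$$C\psi(s+t)-C\psi(s)+\alpha t+\frac{t^2}{2\gamma}\ge0\quad\text{for all }t\in\mathbb R.\tag{2}$$

If $\alpha\in[0,C]$, it suffices to check (2) for $|t|\le\gamma C$. Moreover, (2) implies $|s|\ge\min\{1,\gamma C/2\}$.

*Proof* The equivalence is Definition 1 with $v=u-t$. If $\alpha\in[0,C]$, then $t\mapsto C\psi(s+t)+\alpha t$ is $C$-Lipschitz, so the left side of (2) increases with $|t|$ beyond $\gamma C$.

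Now assume (2). If $s=0$, adding (2) at $t$ and $-t$ gives $-Ct+t^2/\gamma\ge0$ for all small $t>0$, which is false. If $0<|s|<1$, differentiation at $t=0$ gives $\alpha=0$ for $s<0$ and $\alpha=C$ for $s>0$. In both cases $t=-2s$ yields $-C|s|+2s^2/\gamma\ge0$. $\Box$

## 3 First-order optimality conditions

This section treats arbitrary data. For $z=(w;b)$, let $h_z(x)=\langle w,x\rangle+b$ and call $s_i(z)=y_ih_z(x_i)$ the margin of $x_i$. At a point $z^*$ we write $s_i^*=s_i(z^*)$ and $u_i^*=1-s_i^*$.

**Definition 2** (P-stationary point [19]) The point $z^*$ is P-stationary with $\gamma>0$ if some $\lambda\in\mathbb R^m$ satisfies
$$w^*+A^\top\lambda=0,\qquad\langle y,\lambda\rangle=0,\qquad u^*\in\operatorname{prox}_{\gamma CL_r}(u^*-\gamma\lambda).$$

We use $\alpha=-\lambda$ throughout. By (2), P-stationarity persists when $\gamma$ decreases.

The objective $f_r$ is the minimum, over $I\subset\mathbb N_m$, of the convex piecewise quadratic functions
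$$f_I(z)=\tfrac12\|w\|^2+C\sum_{i\in I}(1-s_i(z))_++C(m-|I|).$$
Hence global minimizers exist. Comparison with $(0;\pm1)$ shows that they satisfy

$$f_r(z^*)\le Cm/2,\qquad\|w^*\|\le\sqrt{Cm}.\tag{3}$$

**Proposition 2** (Multipliers) Every global minimizer has a vector $\alpha\in[0,C]^m$ with

$$w^*=\sum_i\alpha_iy_ix_i,\qquad\sum_i\alpha_iy_i=0,\qquad\alpha_i=\begin{cases}C,&0<s_i^*<1,\\0,&s_i^*\le0\text{ or }s_i^*>1.\end{cases}\tag{4}$$

It satisfies $\sum_i\alpha_i\le17\|w^*\|^2$.

*Proof* The point $z^*$ minimizes $f_I$ for $I=\{i:s_i^*>0\}$, and the convex optimality conditions give (4).

The difference $\psi(s)-\frac12[\psi(4s+2)+\psi(4s-2)]$ is nonnegative, and it equals $\frac12-s$ on $[0,\frac12]$. Comparing $f_r(z^*)$ with the average of the two values $f_r(4w^*;4b^*\pm2)$ therefore gives
$$\sum_i\alpha_i(\tfrac12-s_i^*)_+\le\tfrac{15}2\|w^*\|^2.$$
By (4), $\sum_i\alpha_is_i^*=\|w^*\|^2$. Adding these two relations proves the bound. $\Box$

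The next criterion moves one margin while keeping the others under control. Testing one coordinate at a time to improve a stationarity constant is an idea of Beck and Eldar [2].

**Theorem 1** (Deterministic necessary condition) Let $z^*$ be a global minimizer and $\gamma>0$. Suppose that for each $i$ there is $z^i=(v^i;\beta^i)$ with

$$h_{z^i}(x_i)=1,\qquad\gamma\|v^i\|^2\le1,\qquad\gamma C|h_{z^i}(x_j)|\le|u_j^*|\quad(j\ne i).\tag{5}$$

Then $z^*$ is P-stationary with $\gamma$. In particular, if $B$ has full row rank, this holds whenever $\gamma\max_i(H^\top H)_{ii}\le1$.

*Proof* Fix $i$ and $|t|\le\gamma C$. Passing from $z^*$ to $z^*+ty_iz^i$ changes the margins by numbers $\Delta_j$, where $\Delta_i=t$ and $|\Delta_j|\le|1-s_j^*|$ for $j\ne i$. Checking the cases $s_j^*\le0$, $0<s_j^*<1$, $s_j^*=1$ and $s_j^*>1$ gives
$$C\psi(s_j^*+\Delta_j)\le C\psi(s_j^*)-\alpha_j\Delta_j\qquad(j\ne i).$$
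By (4), $\langle w^*,ty_iv^i\rangle=\sum_j\alpha_j\Delta_j$. Hence
$$0\le f_r(z^*+ty_iz^i)-f_r(z^*)\le C\psi(s_i^*+t)-C\psi(s_i^*)+\alpha_it+\frac{t^2}{2\gamma},$$
and Proposition 1 applies.

If $B$ has full row rank, take $z^i=y_iB^\dagger e_i$. Then $Bz^i=y_ie_i$ and $\|v^i\|^2=(H^\top H)_{ii}$. $\Box$

Since $(H^\top H)_{ii}\le\lambda_H$, this contains the range of [19] when $B$ is invertible. Full column rank alone guarantees no range.

**Example 1** Let $n=1$, $C=1$, $(x_i)=(1,1,0,-1,-1)$ and $(y_i)=(1,1,1,-1,-1)$. Then $B$ has full column rank and $f_r(1;0)=3/2$. If $w\le|b|$, then $f_r(w;b)\ge2$. Otherwise
$$f_r(w;b)\ge\tfrac12w^2+(1-w+|b|)+(1-|b|)=\tfrac32+\tfrac12(w-1)^2.$$
Thus $(1;0)$ is a global minimizer. It has $s_3^*=0$, so by Proposition 1 it is not P-stationary with any $\gamma>0$.

## 4 $L_r$ support vectors

Condition (5) is easiest to meet when few training vectors lie near the support hyperplanes $h_{z^*}=\pm1$. In this section we count those vectors under the following model.

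**Definition 3** (Perturbed data) Let $m\ge n\ge2$, $0<\sigma\le n^{-1/2}$ and $\kappa\ge1$. Fix any labels $y_i$ and any centres $a_i$ with $\|a_i\|\le1$. The training vectors are $x_i=a_i+\xi_i$, where the $\xi_i\sim N(0,\Sigma_i)$ are independent and
$$\kappa^{-2}\sigma^2I\preceq\Sigma_i\preceq\sigma^2I.$$
We put $\tau=\min_i\operatorname{tr}\Sigma_i$ and $L=\log m$.

The upper bounds on $\|a_i\|$ and $\sigma$ are a normalization, since replacing $(x_i,C,\gamma)$ by $(x_i/D,CD^2,\gamma/D^2)$ gives an equivalent problem. Conditioning on labels and components shows that the model includes samples from Gaussian mixtures whose components obey these bounds. Constants in $O(\cdot)$ depend only on $\kappa$ unless stated otherwise.

We use two standard estimates [17, 8]. If $\xi\sim N(0,\Sigma)$ with $\Sigma\preceq\sigma^2I$, if $P$ is an orthogonal projector of rank at most $l$, and if $x>0$, then

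$$\mathbb P\big(\|P\xi\|>\sigma(\sqrt l+x)\big)\le e^{-x^2/2},\qquad\mathbb P\big(\|\xi\|^2<\operatorname{tr}\Sigma-2\sigma^2\sqrt{nx}\big)\le e^{-x}.\tag{6}$$

The following approximation combines Maurey's sampling argument [14] with perceptron updates. Both are standard tools for covering linear classes [23].

**Proposition 3** (Sparse approximation) Let $p_1,\dots,p_N$ have norm at most $3$, and let $v=\sum_jc_jp_j$ with $\sum_j|c_j|\le M$. For each integer $d\ge1$ there is a sum $\omega$ of $2d$ terms from $\{0,\pm p_1,\dots,\pm p_N\}$ such that $v'=(M/d)\omega$ satisfies
$$\|v-v'\|\le3M/\sqrt d,\qquad\max_j|\langle v-v',p_j\rangle|\le9M/d.$$

*Proof* The vector $v$ is the mean of a random element of $\{0,\pm Mp_j\}$. Averaging $d$ independent copies gives a realization $v'$ with $\|v-v'\|^2\le9M^2/d$. While $|\langle v-v',p_j\rangle|>9M/d$ for some $j$, add $\pm(M/d)p_j$ to $v'$, with the sign of this inner product. Each step lowers $\|v-v'\|^2$ by more than $9M^2/d^2$, so there are at most $d$ steps. $\Box$

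**Theorem 2** (Vectors near the support hyperplanes) There is $c=c(\kappa)>0$ with the following property. Suppose that

$$(1+\sqrt{Cm})L^4\le c\sigma n.\tag{7}$$

Then, with probability at least $1-m^{-2}$, all $\|x_i\|\le3$ and every global minimizer with $\|w^*\|\ge1/32$ satisfies
$$\#\{i:|u_i^*|\le25C\sigma L\}=O\big(\|w^*\|L^3/\sigma\big).$$

For $\sigma=n^{-1/2}$ and bounded $\|w^*\|$, the count is $O(\sqrt n\log^3m)$. General position alone only bounds the number of vectors lying exactly on the support hyperplanes by $n+1$.

The proof applies sample compression [11] at a sequence of scales. It reconstructs the minimizer from a short code without using most of the vectors being counted.

*Proof* For small $c$, condition (7) gives

$$n\ge L^8/c^2,\quad L\ge2,\quad1/\sigma\le m,\quad\sigma\sqrt{Cm}\le cL^{-4},\quad C\le c^2L^{-8}.\tag{8}$$

By (6), all $\|x_i\|\le3$ outside an event of probability $me^{-n/2}\le m^{-3}$.

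Fix a power of two $\rho\in[1/32,\sqrt{Cm}]$ and consider the minimizers with $\rho\le\|w^*\|<2\rho$. There are $O(L)$ values of $\rho$. We will choose a large constant $K_1$ first and $c$ afterwards. Until the last paragraph of the proof, constants in $O(\cdot)$ do not depend on $K_1$. Put
$$d=\lceil72K_1\rho L/\sigma\rceil,\qquad k=\lceil K_1dL^2\rceil,\qquad\eta=K_1^{-1/2}.$$
Let $T\ge0$ be the least integer with $2^Tk\ge K_1\rho^2/C$. Then $2^T\le2m$. For $0\le t\le T$ put
$$k_t=2^{T-t}k,\qquad\epsilon_t=2^{-t}\sigma\rho/L,\qquad M_t=4K_12^{-t}\rho^2.$$
These choices, together with (8) and Proposition 2, give $\epsilon_0<1/6$ and

$$\frac{9M_t}d\le\frac{\epsilon_t}2,\qquad\frac{3M_t}{\sqrt d}\le\frac\rho L,\qquad\sum_i\alpha_i\le M_0,\qquad Ck_{t-1}\le M_t\ \ (t\ge1).\tag{9}$$

Let $J_t=\{j:\operatorname{dist}(s_j^*,\{0,1\})\le\epsilon_t\}$. We show that, with high probability, $|J_t|<k_t$ for all $t\le T$.

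*Step 1: codes.* A word is a list of $2d$ symbols, each naming one of $0,\pm x_j,\pm a_j$. In formulas it stands for the sum of the named vectors. A code consists of words $\omega_0,\dots,\omega_T$ and a number $b\in\epsilon_T\mathbb Z$ with $|b|\le2+6\rho$.

Since $\rho/\epsilon_T\le2m^2L$, the number of codes is $e^{O(dL^2)}$. This is at most $e^{\eta k/16}$ for large $K_1$. The set $R$ of indices named in a code has size $O(dL)$.

Given a code and a set $S\subset\mathbb N_m$, define $z_t=(w_t;b)$ by

$$w_0=\frac{M_0}d\omega_0,\qquad w_t=C\sum_{j\notin S:\ 0<s_j(z_{t-1})<1}y_jx_j+\frac{M_t}d\omega_t.\tag{10}$$

The point $z_0$ depends only on $(x_j)_{j\in R}$, and not on $S$. No $z_t$ depends on $(x_j)_{j\in S\setminus R}$.

*Step 2: encoding a violation.* Suppose that all $\|x_j\|\le3$ and that, for some minimizer, $t$ is the first index with $|J_t|\ge k_t$. Choose $S\subset J_t$ with $|S|=k_t$. Since $w^*\ne0$, some $\alpha_j$ is positive. Then $0<s_j^*\le1$, so $|b^*|\le1+6\rho$. Let $b$ be a multiple of $\epsilon_T$ nearest to $b^*$.

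We choose the words successively so that, for $l\le t$,

$$\|w_l-w^*\|\le\rho/L,\qquad|h_{z_l}-h_{z^*}|\le\epsilon_l\ \text{ at all }x_j\text{ and all }a_j.\tag{11}$$

For $l=0$, apply Proposition 3 to $w^*$ and the vectors $x_j,a_j$, and use (9). Now let $l\ge1$. If $j\notin J_{l-1}$, then $j\notin S$, and (11) for $l-1$ shows that the coefficient of $y_jx_j$ in the sum in (10) equals $\alpha_j$. So $w^*$ differs from the first term of (10) by a combination of the $x_j$ with total weight at most $C|J_{l-1}|\le M_l$. Proposition 3 supplies $\omega_l$. The words after $\omega_t$ are taken to be zero.

*Step 3: the coarsest scale.* Put $W=[2\epsilon_0,3\epsilon_0]\cup[1-3\epsilon_0,1-2\epsilon_0]$. For a fixed code and $j\notin R$, let
$$\pi_j=\mathbb P\big(s_j(z_0)\in W\mid(x_l)_{l\in R}\big),\qquad N=\#\{j\notin R:s_j(z_0)\in W\}.$$
By Chernoff's inequality, the event that $\sum_{j\notin R}\pi_j>\eta k_0$ and $N\le\eta k_0/2$ has probability at most $e^{-\eta k/8}$. We exclude this event for all codes, at a cost of $e^{-\eta k/16}$.

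For the code of Step 2, each index counted by $N$ has $0<s_j^*<1$, and hence $\alpha_j=C$. Proposition 2 gives $N\le68\rho^2/C\le68k_0/K_1\le\eta k_0/2$. That code and the set $S$ therefore satisfy three conditions:

- (a) $\sum_{j\notin R}\pi_j\le\eta k_0$.
- (b) $\|w_0\|,\|w_t\|\in[\rho/2,3\rho]$, $\|w_t-w_0\|\le2\rho/L$, and $|h_{z_t}(a_j)-h_{z_0}(a_j)|\le2\epsilon_0$ for all $j$.
- (c) $\operatorname{dist}(s_j(z_t),\{0,1\})\le2\epsilon_t$ for all $j\in S\setminus R$.

*Step 4: the union bound.* Fix a code, an index $t$ and a set $S$ of size $k_t$. Condition on all $x_j$ with $j\notin S\setminus R$. This fixes $z_0$ and $z_t$ and decides (a) and (b). Assume (b).

For $j\in S\setminus R$, the margins $s_j(z_t)$ and $s_j(z_0)$ have normal densities $\varphi_t$ and $\varphi_0$. Their standard deviations lie in $[\sigma\rho/(2\kappa),3\sigma\rho]$. Their means differ by at most $2\epsilon_0$, and so do their standard deviations.

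Let $|s-s'|\le5\epsilon_0$. Let $g$ and $g'$ be the standardized values of $s$ under $\varphi_t$ and of $s'$ under $\varphi_0$. Then $|g'|\le|g|+O((1+|g|)/L)$. If $g^2\le2L$, this gives $g'^2\le g^2+O(1)$. Otherwise $e^{-g^2/2}\le1/m$. In both cases
$$\varphi_t(s)=O\Big(\varphi_0(s')+\frac1{m\sigma\rho}\Big).$$
For $s$ within $2\epsilon_t$ of $0$ or $1$, average over $s'$ in the corresponding component of $W$, and then integrate over $s$. The index $j$ satisfies (c) with probability at most
$$q_j:=K_22^{-t}(\pi_j+1/m),\qquad K_2=K_2(\kappa).$$
These events are conditionally independent for $j\in S\setminus R$.

Put $q_j=1$ for $j\in R$. The numbers $q_j$ are functions of $(x_l)_{l\in R}$ and do not depend on $S$. Under (a), and for large $K_1$,
$$\sum_jq_j\le|R|+K_2(\eta k_t+1)\le k_t/e^2.$$
Given $(x_l)_{l\in R}$ satisfying (a), the probability that some $S$ satisfies (b) and (c) is thus at most
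$$\sum_{|S|=k_t}\prod_{j\in S}q_j\le\frac{(k_t/e^2)^{k_t}}{k_t!}\le e^{-k}.$$
Summing over codes, $t$ and $\rho$, the total failure probability is at most $m^{-3}+O(L^2)e^{-\eta k/16}\le m^{-2}$.

Outside this event, $|J_T|<k=O(\rho L^3/\sigma)$. It remains to check that $\epsilon_T\ge25C\sigma L$. If $T=0$, this follows from $\rho\ge1/32$ and (8). If $T\ge1$, then $2^{-T}>Ck/(2K_1\rho^2)$, which gives $\epsilon_T\ge36K_1CL^2$. $\Box$

## 5 Range of the proximal parameter

In this section we prove the main theorem and then show that it is sharp.

### 5.1 Necessary condition

**Theorem 3** (First-order necessary optimality condition) There is $K=K(\kappa)$ such that the following holds for the data of Definition 3 and any $C>0$. With probability at least $1-1/m$, every global minimizer of (1) is P-stationary with every $\gamma$ satisfying

$$0<\gamma\le\tau-K\sigma(1+\sqrt{Cm})\log^4m.\tag{12}$$

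*Proof* We may assume that the range is nonempty. Since $\tau\le\sigma^2n\le1$, a large $K$ then ensures (7), (8) and $\gamma C\le1/4$.

For $R\subset\mathbb N_m\setminus\{i\}$, let $P_{i,R}$ be the orthogonal projector onto the span of $a_i$ and $\{x_j:j\in R\}$. It is independent of $\xi_i$. Apply the first bound of (6) with $x^2=2(|R|+5)L$ and the second with $x=4L$. With probability at least $1-2m^{-3}$, all $i$ and $R$ satisfy

$$\|P_{i,R}\xi_i\|^2\le22\sigma^2(|R|+1)L,\qquad\|\xi_i\|^2\ge\tau-4\sigma\sqrt L.\tag{13}$$

Assume (13) and the conclusion of Theorem 2, and let $z^*$ be a global minimizer.

Suppose first that $\|w^*\|<1/32$. The values $h_{z^*}(x_i)$ then differ by less than $1/4$. By (3), some margin is at least $1/2$, so $|s_i^*|>1/4$ for all $i$. Hence $C\psi$ is convex on $[s_i^*-\gamma C,s_i^*+\gamma C]$, with subgradient $-\alpha_i$ at $s_i^*$. Proposition 1 gives P-stationarity.

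Now suppose that $\|w^*\|\ge1/32$. By (3), the count in Theorem 2 is at most a positive integer $k=O((1+\sqrt{Cm})L^3/\sigma)$. Fix $i$ and start with
$$R=\{j\ne i:|u_j^*|\le25C\sigma L\},\qquad g=\xi_i-P_{i,R}\xi_i.$$
While some $j\ne i$ has $|\langle g,x_j\rangle|>25\sigma\sqrt L$, add $j$ to $R$ and update $g$. Each addition raises $\|P_{i,R}\xi_i\|^2$ by at least $\langle g,x_j\rangle^2/\|x_j\|^2>69\sigma^2L$. After $k$ additions this would contradict (13), because $22(2k+1)\le66k$. So the process stops with $|R|\le2k$, and for large $K$,
$$\|g\|^2\ge\tau-4\sigma\sqrt L-66\sigma^2kL\ge\gamma.$$

Take $z^i=(g/\|g\|^2;0)$. Since $g\perp a_i$, we have $\langle g,x_i\rangle=\|g\|^2$, so the first two conditions in (5) hold. For $j\ne i$ we have $\gamma C|h_{z^i}(x_j)|\le C|\langle g,x_j\rangle|$. This is zero for $j\in R$, and it is at most $25C\sigma\sqrt L\le|u_j^*|$ otherwise. Theorem 1 completes the proof. $\Box$

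By Proposition 1, every optimal decision hyperplane is thus surrounded by an empty slab: $|\langle w^*,x_i\rangle+b^*|\ge\gamma C/2$ for all $i$.

### 5.2 Sharpness

**Theorem 4** (Sharp thresholds) Let $\Sigma_i=I/n$, so that $\sigma=n^{-1/2}$ and $\tau=1$. Fix $p>1$, $0<\theta<p$ and $\gamma>0$, and put $m=\lceil n^p\rceil$ and $C=n^\theta/m$. Let $P_n$ be the infimum, over centres and labels, of the probability that every global minimizer is P-stationary with $\gamma$. As $n\to\infty$:

1. $P_n\to1$ if $\theta<1$ and $\gamma<1$.
2. $P_n\to0$ if $\theta<1$ and $\gamma>1$.
3. $P_n\to0$ if $\theta>1$.

*Proof* Part 1 follows from Theorem 3. Below, "with high probability" means with probability tending to one. All $o(\cdot)$ terms are deterministic and uniform, and constants may depend on $p,\theta,\gamma$.

Halfspaces and slabs in $\mathbb R^n$ have VC dimension $O(n)$. An i.i.d. sample of size between $m/3$ and $m$ therefore has two properties with high probability. The empirical frequencies of all these sets are within $o(1)$ of their probabilities [16]. Also, every slab of probability at least $K_3nL/m$ contains a sample point, where $K_3$ is an absolute constant [7].

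**Part 3.** Take $\lfloor m/2\rfloor$ positive labels and $a_i=4\sigma y_ie_1$. At $z=(e_1/\sigma;0)$ the margins have law $N(4,1)$. So, with high probability,
$$\min f_r\le n/2+0.01Cm\le0.02Cm.$$
A global minimizer then has nonpositive margin on at most $5\%$ of each class. By the first VC property, its hyperplane separates the two centres, and so it passes within $8\sigma$ of each. By the second, some training vector lies within $O(\sigma nL/m)$ of it. With (3), this gives
$$\min_i|s_i^*|=O\big(\sqrt{Cm}\,\sigma nL/m\big)=O\big(CL\sqrt{n/(Cm)}\big)=o(C).$$
Since $C\to0$, Proposition 1 excludes P-stationarity with $\gamma$.

**Part 2.** Put $\mu=\sqrt{2/(Cm)}$ and $m_0=\lceil Lm\sigma\mu\rceil$. Take a central cluster of $m_0$ positive points with centre $0$. Split the other points as evenly as possible into two side clusters, with labels $\pm1$ and centres $\pm\mu e_1$. The quantities $\mu$, $\sigma/\mu$, $C\mu/\sigma$ and $m_0/m$ tend to zero polynomially in $n$, and
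$$m_0C\mu/\sigma=(2+o(1))L.$$

Let $z^*$ be the global minimizer of least norm, with ties broken lexicographically. This choice is unchanged if the set of minimizers shrinks to a subset containing $z^*$.

Apply (6) with $x=3\sqrt{|J|L}$ and take a union bound. With high probability, all index sets $J$ and all signs satisfy

$$\Big\|\sum_{j\in J}\pm\xi_j\Big\|\le(1+o(1))\sqrt{|J|}+o(\mu)|J|.\tag{14}$$

With high probability, we also have $\max_j|\langle\xi_j,e_1\rangle|=o(\mu)$, and the matrix with rows $\xi_j^\top$ has norm at most $3\sigma\sqrt m$ [17]. The latter gives $\sum_j|\langle w,\xi_j\rangle|\le3\sigma m\|w\|$ for all $w$. Let $E_0$ be the intersection of these events with the first VC property for both side clusters.

*Step 1: location of the minimizer on $E_0$.* Uniformly for $\|\mu w\|\le2$ and $b\in\mathbb R$,
$$\mu^2f_r(z)=\tfrac12\|\mu w\|^2+\psi(\langle\mu w,e_1\rangle+b)+\psi(\langle\mu w,e_1\rangle-b)+o(1).$$
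The main term is $1/2$ at $(\mu w;b)=(e_1;0)$. It is at least $1$ if $\langle\mu w,e_1\rangle\le|b|$, and otherwise it is at least $\frac12+\frac12\|\mu w-e_1\|^2+|b|$. Together with (3), this shows that

$$f_r(z)\le\min f_r+C\quad\Longrightarrow\quad\|\mu w-e_1\|+|b|=o(1).\tag{15}$$

Let $\bar\alpha_\pm$ be the averages of $\alpha_j/C$ over the side clusters. The two equations in (4) give $\bar\alpha_++\bar\alpha_-=1+o(1)$ and $\bar\alpha_+-\bar\alpha_-=o(1)$. Moreover, $\alpha_j/C$ lies between the indicators of $\{0<s_j^*<1\}$ and $\{s_j^*\le1\}$.

By (15), the margin of a fresh side point at $z^*$ is normal with mean $1+o(1)$ and standard deviation $(1+o(1))\sigma/\mu$. The VC property now shows that it is at most $1$ with probability $\frac12+o(1)$. Hence

$$\langle\mu w^*,e_1\rangle\pm b^*=1+o(\sigma/\mu),\qquad b^*=o(\sigma/\mu).\tag{16}$$

*Step 2: inserting a point.* Consider a cluster of size $q$ and a fixed interval $W$. Let $N$ count the points of the cluster with $s_j^*\in W$. Suppose that, on an event $E$, a fresh point of this cluster has conditional probability at least $\pi$ of having its margin in $W$ and of leaving $z^*$ unchanged when added. Then, for each integer $l\ge1$,

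$$\mathbb P(E,\ N<l)\le\frac l{(q+1)\pi}.\tag{17}$$

To see this, consider the event that, in the enlarged sample, the new point is one of at most $l$ cluster points with margin in $W$. Its probability is at least $\pi\,\mathbb P(E,N<l)$. By exchangeability, it is at most $l/(q+1)$.

Adding a point of margin greater than $1$ leaves $z^*$ unchanged. Apply (17) to a side cluster, with $E=E_0$ and $W=(1,1+lL^2\sigma/(\mu m)]$, where $l\le m/L^2$. By (16), the bound is $O(L^{-2})$. A union bound over powers of two gives, with high probability:

(A) For each $l\le m/(2L^2)$, each side cluster has at least $l$ points with $1<s_j^*\le1+lL^2C\sigma\mu$.

*Step 3: central margins.* For a central index $i$ and $\epsilon>0$, we claim that

$$\mathbb P\big(|s_i^*|\le\epsilon,\ \langle w^*,e_1\rangle\ge1/(2\mu)\big)=O(\epsilon\mu/\sigma).\tag{18}$$

We may assume $\epsilon<1/2$. Fix the other points. Let $V_0$ be the optimal value without $x_i$, and let $V(x)\le V_0+C$ be the optimal value when $x_i=x$.

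If $s_i^*\le0$, then $V(x_i)=V_0+C$. The minimizers without $x_i$ then form a subset of the full minimizers that contains $z^*$. So $z^*$ equals the point selected without $x_i$, which is independent of $x_i$. This case contributes $O(\epsilon\mu/\sigma)$.

Next suppose that the event in (18) occurs with $s_i^*>0$ both for $x_i=x$ and for $x_i=x+\zeta e_1$, where $\zeta>0$. Evaluating the second problem at the minimizer of the first gives
$$V_0+C-C\epsilon\le V(x+\zeta e_1)\le V_0+C-C\min\{\zeta/(2\mu),1-\epsilon\}.$$
Hence $\zeta\le2\mu\epsilon$. Integrating along lines parallel to $e_1$ proves (18).

The expected number of central indices for which the event in (18) occurs is thus $O(L\epsilon/C)$. Apply Markov's inequality with $\epsilon=2lC/L^3$ for powers of two $l\le m_0$. With high probability:

(B) For each $l\le m_0$, the $l$-th smallest central value $|s_i^*|$ is at least $lC/L^3$.

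*Step 4: a gap that is too wide can be filled.* Let $E$ be the event that $E_0$, (A) and (B) hold and $z^*$ is P-stationary with $\gamma$. On $E$, all $|s_j^*|\ge\gamma C/2$. Put
$$\gamma'=(1+\gamma)/2,\qquad W=(-\gamma C/2,-\gamma'C/2].$$

By (16), a fresh central point $x_0=\xi_0$ has margin in $W$ with probability at least a constant times $C\mu/\sigma$. Its component along $w^*$ then has length $o(\sigma)$, and its orthogonal component is an independent Gaussian vector. So, with conditional probability at least $1/2$,
$$\|\xi_0\|^2\le1+o(1),\qquad\max_{j\ge1}|\langle\xi_0,\xi_j\rangle|=O(\sigma\sqrt L).$$
Expanding the squared norm then extends (14) to sets containing the index $0$.

We show that adding such a point leaves $z^*$ unchanged. Then (17) with $l=1$ gives $\mathbb P(E)=O(\sigma/(m_0C\mu))=O(1/L)$, which proves Part 2.

Let $F$ be the enlarged objective, so that $F(z^*)=\min f_r+C$. If $s_0(z)\le0$, then $F(z)=f_r(z)+C$. It therefore suffices to prove $F(z)>F(z^*)$ when $s_0(z)>0$ and $f_r(z)\le\min f_r+C$. For such $z$, write
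$$z-z^*=(v;\beta),\qquad J=\{j\ge0:s_j(z)s_j^*<0\},\qquad\nu=|J|\ge1.$$

First we bound the number of side points in $J$. By (15), both $z$ and $z^*$ have a normal vector of the form $e_1/\mu+w'$ with $\|w'\|=o(1/\mu)$. A side point with negative margin must have $|\langle w',\xi_j\rangle|\ge1/4$. If there are $l$ such points, (14) gives $l/4\le o(\sqrt l/\mu)+o(l)$. Thus $J$ contains $o(\mu^{-2})$ side points.

Put $Q=\lceil L\rceil$. Since $\nu\le1+m_0+o(\mu^{-2})$, property (A) applies with $l=Q\nu$. Choose the side cluster whose label $\bar y$ satisfies $\bar y\beta\le0$. As $QL^2\sigma\le\mu$, it contains a set $I$ of $Q\nu$ points with $0<s_j^*-1\le C\mu^2\nu$.

Use (4), with $\alpha_0=0$, and the decomposition $\psi(s)=(1-s)_+-(-s)_+$. The convex part lies above its supporting line at $s_j^*$, and the concave part departs from its tangent only for $j\in J$. Therefore
$$F(z)-F(z^*)\ge\tfrac12\|v\|^2+C\sum_{j\in I}(1-s_j(z))_+-C\sum_{j\in J}|s_j(z)|.$$
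The terms of these sums satisfy
$$(1-s_j(z))_+\ge\frac{|\beta|-C\mu^2\nu-\bar y\langle v,x_j\rangle}Q\quad(j\in I),$$
$$|s_j(z)|\le|\beta|+|\langle v,x_j\rangle|-|s_j^*|\quad(j\in J).$$
The contributions of $|\beta|$ cancel. Put
$$g=\sum_{j\in J}\pm x_j+\frac{\bar y}Q\sum_{j\in I}x_j,$$
with the signs of $\langle v,x_j\rangle$. By (14), $\|g\|\le(1+o(1))\sqrt\nu+3\mu\nu$. Since $\frac12\|v\|^2-C\langle v,g\rangle\ge-\frac12C^2\|g\|^2$, we obtain

$$\frac{2(F(z)-F(z^*))}{C^2\nu}\ge\frac2{C\nu}\sum_{j\in J}|s_j^*|-\big(1+o(1)+3\mu\sqrt\nu\big)^2-2\mu^2\nu.\tag{19}$$

The first term on the right is at least $\gamma'>1$. So the right side is positive when $\mu^2\nu\le c_0$, for a small constant $c_0=c_0(\gamma)$.

If $\mu^2\nu>c_0$, at least $\nu/2$ members of $J$ are old central points. By (B), the first term is then at least $\nu/(4L^3)$, while the other two are $O(\mu^2\nu)$. Since $\mu^2L^3\to0$, the right side of (19) is again positive. $\Box$

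We end by comparing (12) with the range in [19]. When $B$ has full column rank, $1/\lambda_H$ is the smallest eigenvalue of the centred scatter matrix of the data. Suppose that $\Sigma_i=I/n$ and that the centres take boundedly many values. The scatter matrix is then a Wishart matrix plus a positive semidefinite matrix of bounded rank. By eigenvalue interlacing and the standard Wishart limits [1, 17], if $\liminf m/n>1$, then
$$1/\lambda_H=(1+o(1))\big(\sqrt{m/n}-1\big)^2$$
with high probability. Hence (12) is longer than the range in [19] when $m/n$ tends to a limit in $(1,4)$ and $Cm\le n^\theta$ with $\theta<1$. In the example of Part 2, the range in [19] is too long by a factor of order $m/n$.

## 6 Conclusions

Full column rank does not make the global minimizers of the $L_r$-SVM P-stationary, but high-dimensional noise does. For arbitrary centres and labels, the admissible range of $\gamma$ reaches the total noise variance, up to the error in (12). For isotropic noise of total variance one, both this limit and the critical exponent in $Cm=n^\theta$ are optimal.

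We have not optimized the logarithmic factors, and (12) is empty when $\sigma n$ is of smaller order than $(1+\sqrt{Cm})\log^4m$. The behaviour of the threshold when $Cm$ is proportional to $n$ remains open.

## References

1. Bai, Z.D., Yin, Y.Q.: Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab. 21, 1275–1294 (1993)
2. Beck, A., Eldar, Y.C.: Sparsity constrained nonlinear optimization: optimality conditions and algorithms. SIAM J. Optim. 23, 1480–1509 (2013)
3. Brooks, J.P.: Support vector machines with the ramp loss and the hard margin loss. Oper. Res. 59, 467–479 (2011)
4. Collobert, R., Sinz, F., Weston, J., Bottou, L.: Trading convexity for scalability. In: Proc. ICML, pp. 201–208 (2006)
5. Cortes, C., Vapnik, V.: Support-vector networks. Mach. Learn. 20, 273–297 (1995)
6. El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA 110, 14557–14562 (2013)
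7. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. 2, 127–151 (1987)
8. Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302–1338 (2000)
9. Li, Y., Zhang, L.: A novel loss function-based support vector machine for binary classification. arXiv:2403.16654 (2024)
10. Lin, R., Yao, Y., Liu, Y.: Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss. arXiv:2306.13991 (2023)
11. Littlestone, N., Warmuth, M.: Relating data compression and learnability. Technical report, University of California, Santa Cruz (1986)
12. Majer, P., Engel, A., Zippelius, A.: Perceptrons above saturation. J. Phys. A 26, 7405–7416 (1993)
13. Montanari, A., Saeed, B.: Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969 (2026)
14. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)
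15. Shen, X., Tseng, G.C., Zhang, X., Wong, W.H.: On ψ-learning. J. Am. Stat. Assoc. 98, 724–734 (2003)
16. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 264–280 (1971)
17. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027 (2010)
18. Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C., Krzakala, F.: Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003 (2025)
19. Wang, H., Shao, Y., Xiu, N.: Proximal operator and optimality conditions for ramp loss SVM. arXiv:2011.09059 (2020)
20. Wang, H., Shao, Y., Zhou, S., Zhang, C., Xiu, N.: Support vector machine classifier via $L_{0/1}$ soft-margin loss. arXiv:1912.07418 (2019)
21. Wu, Y., Liu, Y.: Robust truncated hinge loss support vector machines. J. Am. Stat. Assoc. 102, 974–983 (2007)
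22. Zhang, P., Xiu, N., Qi, H.-D.: Sparse SVM with hard-margin loss: a Newton-augmented Lagrangian method in reduced dimensions. arXiv:2307.16281 (2023)
23. Zhang, T.: Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. 2, 527–550 (2002)
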